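\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\PSP}{\textsc{PSpace}}
\newcommand{\EXS}{\textsc{ExpSpace}}
\newcommand{\EEXS}{\textsc{2ExpSpace}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\cas}{\mathsf{cas}}
\newcommand{\send}{\mathsf{send}}
\newcommand{\recv}{\mathsf{recv}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\door}{\mathit{door}}
\newcommand{\name}{\mathit{name}}
\newcommand{\mfence}{\mathsf{mfence}}
\newcommand{\load}{\mathsf{load}\ }
\newcommand{\Edge}{\mathsf{edge}}
\newcommand{\type}{\mathit{type}}
\newcommand{\rel}[1]{\rightarrow_{\mathit{#1}}}

\begin{document}

\title{Lower Bounds for Parameterized\\ Robustness against TSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A parameterized program is robust against Total Store Ordering (TSO) if, for any number of threads, every TSO computation has the trace of a sequentially consistent one. For finitely many addresses, finite data, and anonymous threads, Bouajjani, Derevenetc, and Meyer proved this problem decidable and \EXS-hard. Keeping addresses and data finite, we determine its exact complexity and show how far decidability extends.

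For anonymous threads with local registers and locked instructions, robustness is \EEXS-complete. The lower bound needs only two shared bits and single-bit compare-and-swap. Without locked instructions, the problem is \PSP-complete.

As a second contribution, we let threads store identifiers and test them for equality. Robustness is \EEXS-complete, with or without locked instructions, if threads can only store and recognize their own identifier. It is undecidable once they have a register for another one. With four such registers, it is undecidable already for two addresses and straight-line threads that use no fences or locked instructions and store at most twice, even if only one store in the whole program is followed by a load.
\end{abstract}

\section{Introduction}

Programmers tend to reason about shared memory in terms of Sequential Consistency (SC)~\cite{Lamport79}, where a computation is an interleaving of the threads. Processors of the x86 family offer the weaker Total Store Ordering (TSO)~\cite{Sewell10}, where a store may wait in a buffer while later loads of the same thread go ahead. A program is \emph{robust} if buffering never creates a pattern of dependencies that SC rules out. For a concurrency library, this has to hold however many threads call it. The corresponding decision problem is \emph{parameterized robustness}.

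Bouajjani, Derevenetc, and Meyer~\cite{BDM} reduced robustness to SC reachability in an instrumented program. With this reduction, they showed that parameterized robustness is decidable for finitely many addresses and finite data. The algorithm counts how many threads are in each local state, and solves coverability in the resulting Petri net. They also showed \EXS-hardness. These are still the bounds quoted in recent work~\cite{SpenglerSil}.

The result leaves three questions. First, threads have registers, so the Petri net is exponential and the algorithm takes doubly exponential space. Can it be improved? Second, the hardness proof uses locked instructions, which the basic language of~\cite{BDM} omits. Are they needed? Third, counting threads requires that they do not use their identifiers. Yet algorithms like Lamport's fast mutex~\cite{Lamport87} write an identifier to memory and look for it later. How much of this can a decision procedure admit? Table~\ref{tab:results} gives our answers.

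\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|l|l|c|}
\hline
Identifiers & Locked instr. & Robustness & Theorem\\
\hline\hline
not used & no & \PSP-complete & \ref{thm:pspace}\\
not used & yes & \EEXS-complete & \ref{thm:twobits}, \ref{thm:upper}\\
own identifier only & yes or no & \EEXS-complete & \ref{thm:own}\\
one or more registers & yes or no & undecidable & \ref{thm:onereg}, \ref{thm:single}\\
\hline
\end{tabular}
\vskip 0.5em
\caption{Parameterized robustness for finitely many addresses and finite data. Threads may have any number of data registers.}
\label{tab:results}
\end{table}

We first show that the algorithm of~\cite{BDM} is optimal: the problem is \EEXS-hard already when the shared memory consists of \emph{two bits}. This is the smallest memory for which the question arises, since programs with one address are robust. One bit is spent on electing a controller. The difficulty is to let the controller communicate through the remaining bit with an unbounded crowd of anonymous threads, any of which may interfere. We give a protocol in which every interference leaves a deficit that prevents the controller from continuing. Without locked instructions, in contrast, the problem drops to \PSP. So no \EXS\ lower bound holds for the basic language.

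We then turn to identifiers. A thread that recognizes its own identifier can build a lock, and with a register for a second identifier it can take part in a linked list. This locates the boundary of decidability. It also suggests that decidability might be regained for programs that cannot synchronize. Our strongest undecidability result refutes this. It uses straight-line threads that first load and then store at most twice, so that they never learn what became of their stores. One further thread has a store followed by a load. In the terminology of~\cite{BDM}, the program has a single attack, and its feasibility is undecidable. The construction rests on the fact that all readers agree on the order in which two addresses change. They can therefore check that the interleaving of the writers describes a grid.

As consequences, we bound the number of threads needed to exhibit a violation, and settle the complexity of optimal fence insertion for these classes.

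\paragraph{Related work:}
Trace-based robustness goes back to Shasha and Snir~\cite{ShashaSnir}. For a given set of finite-state threads, robustness against TSO is \PSP-complete~\cite{BMM}, and the upper bound has recently been extended to a broad class of memory models~\cite{Meta}. Parameterized TSO \emph{reachability} without locked instructions is \PSP-complete~\cite{AAR}. Our \PSP\ bound applies the copycat argument for non-atomic networks~\cite{Hague,EGM} to the instrumentation of~\cite{BDM}.

The step from Lipton's \EXS\ bound~\cite{Lipton} to \EEXS\ for succinct Petri nets is due to Baumann, Majumdar, Thinniyam, and Zetzsche~\cite{BMTZ}, and we use their theorem. If threads may access a large shared memory atomically, hardness of robustness follows from it easily. Our contribution is the simulation over two bits.

Undecidability through linked lists of identifiers is folklore. We include the argument (Theorem~\ref{thm:onereg}) to fix the boundary. Closer to Theorem~\ref{thm:single} are broadcast networks with registers. There, coverability is undecidable if a message carries two identifiers~\cite{DST} and decidable if it carries one~\cite{GMW}. Each of our stores carries one identifier. Our readers exclude intermediate writes by loading a unique value twice, an idea from atomic snapshots~\cite{Snapshot}.

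\section{Parameterized Programs}\label{sec:programs}

\paragraph{Syntax}
We use the language of~\cite{BDM}, restricted to finite data and extended by identifiers. A \emph{parameterized program} $\mathcal P$ consists of a finite set $X$ of addresses, a finite data domain $D\supseteq\{0,1\}$, and finitely many threads. A thread has \emph{data registers} over $D$ and a finite control-flow graph, possibly non-deterministic. Its instructions are loads, stores, fences ($\mfence$), local assignments, and assertions. A failed assertion stops the thread. The sets $X$ and $D$ are listed explicitly, and the functions that compute data and addresses from data registers are given by tables.

An address holds a pair $(d,i)\in D\times\mathbb N$ of a datum and an \emph{identifier}. Each thread has a constant $\id$ and may have \emph{identifier registers}. A store writes a pair whose identifier is $0$, $\id$, or the content of an identifier register. A load puts the datum into a data register. It may compare the identifier for equality with $\id$ and with identifier registers, recording the outcomes in data registers. It may also copy the identifier to an identifier register. There are no other operations on identifiers. Initially, all registers hold $0$ and all addresses hold $(0,0)$.

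In a program without identifier registers, threads can thus only store and recognize their own identifier. If, moreover, they never store it, the program is \emph{anonymous}. We abbreviate $(d,0)$ by $d$. A \emph{two-bit program} is an anonymous program with two addresses and $D=\{0,1\}$.

A \emph{locked instruction} loads an address, computes locally, and stores to that address, all in one step. Our lower bounds only need $\cas(x,d,d')$, which replaces $d$ by $d'$ at address $x$. If it finds another value, it leaves the value unchanged and the thread stops. We disregard these failed attempts.

An \emph{instance} of $\mathcal P$ runs finitely many copies of each thread and gives them distinct positive values of $\id$. It is a parallel program in the sense of~\cite{BDM}.

\paragraph{TSO and SC Semantics}
Under TSO, each thread has an unbounded FIFO buffer. \emph{Issuing} a store appends it to the buffer, and the oldest store of a buffer may be written to memory at any time. A load returns the newest store to its address in the thread's own buffer or, if there is none, the value in memory. Fences and locked instructions require the thread's buffer to be empty. A TSO computation ends with empty buffers. Under SC, every store reaches memory at the moment it is issued.

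\section{TSO Robustness}\label{sec:robustness}

The \emph{trace} of a computation records its actions together with three relations. The program order $\rel{po}$ orders the actions of each thread as they were issued. The store order $\rel{st}$ orders the stores to each address as they reached memory. The source relation $\rel{src}$ leads from a store to the loads that read it. The derived conflict relation $\rel{cf}$ leads from a load to the stores that overwrite the value it has read. A TSO computation has the trace of an SC computation iff the union of the four relations is acyclic~\cite{ShashaSnir}. An instance is \emph{robust} if this holds for all its TSO computations, and a parameterized program is robust if all its instances are. We study the following problem.
\begin{quote}
{\bf Given:} A parameterized program $\mathcal P$.\\
{\bf Problem:} Is $\mathcal P$ robust?
\end{quote}

Call a non-locked store instruction \emph{exposed} if some control-flow path leads from it to a load without passing a fence or a locked instruction. The programs in our lower bounds have one exposed store. The next lemma lets us analyze them under SC.

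\begin{lemma}\label{lem:exposed}
If an instance is not robust, then one of its SC computations brings a thread to an exposed store.
\end{lemma}
\begin{proof}
Consider first a TSO computation that issues no exposed store. Whenever a thread loads, its buffer is empty. List the loads, stores, and locked instructions in the order in which they access memory. This list respects program order, and every load returns the latest preceding store to its address, or the initial value if there is none. After adding the local steps, we obtain an SC computation with the same trace and the same final local states.

A computation that violates robustness therefore issues an exposed store. Cut it just before the first such issue, empty the buffers, and apply the argument above. \qed
\end{proof}

For the upper bounds we rely on~\cite{BDM}. An \emph{attack} $A$ consists of a thread, called the attacker, and a store and a load instruction of this thread. The other threads are helpers. The instrumentation for $A$ rewrites the attacker and each helper separately, with a linear increase in size. It adds $O(|X|)$ addresses, among them a flag $\suc$, and the instructions it adds are loads, stores, and local instructions. The attacker keeps its delayed stores in shadow addresses that only it reads. The other new addresses hold flags or an address.

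\begin{theorem}[{\cite[Theorem~3]{BDM}}]\label{thm:bdm}
A parallel program is robust iff there is no attack for which the instrumented program sets $\suc$ under SC.
\end{theorem}

As stated in~\cite{BDM}, this extends to programs with locked instructions. For an attack $A$ on a parameterized program, let $\mathcal S_A$ be the system that runs \emph{one} instrumented attacker and any number of copies of each thread, instrumented as helpers. Applying Theorem~\ref{thm:bdm} to all instances, we see that $\mathcal P$ is robust iff no $\mathcal S_A$ can set $\suc$. There are polynomially many attacks to consider. If $\mathcal P$ is anonymous, has no identifier registers, or has no locked instructions, the same holds for $\mathcal S_A$.

By~\cite[Theorem~1]{BDM}, a non-robust program can delay a store past a load of a different address. Hence programs with one address are robust.

\section{Robustness with Two Shared Bits}\label{sec:twobits}

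We simulate a Petri net by a program in which \emph{clients} play the tokens and a \emph{controller} fires the transitions. The controller is the thread that succeeds in $\cas(x,0,1)$. Since $x$ is never reset, there is at most one. This leaves a single bit $y$ for everything else. Through this bit, the controller has to find a client that represents a given place, and make sure that no other client changes its state.

\subsection{Communication over One Bit}

We define two \emph{flips} of $y$:
\[
\send := \cas(y,0,1),\qquad\qquad \recv := \cas(y,1,0).
\]
One may think of them as putting a coin on a table and taking it away, where the table has room for one coin. A \emph{code} is an even number $m\geq 4$. The controller's \emph{session} with code $m$ and the client's \emph{script} with code $m$ are
\[
\send^{m}\cdot\recv^{m-1}\qquad\text{and}\qquad \recv^{m}\cdot\send^{m-1},
\]
respectively. The controller hands out $m$ coins and wants all but one back. A client that takes any coin keeps at least one, so the controller can afford only one partner.

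Assume that each client executes a sequence of scripts, and that only the clients and the controller modify $y$. A client is \emph{at rest} if its flips so far form a whole number of scripts.

\begin{lemma}[Sessions]\label{lem:session}
Consider a segment of an SC computation that starts with $y=0$ and all clients at rest. Suppose the flips of the controller in this segment form a session with code $m$, and the segment ends with the last of them. Then exactly one client flips $y$, and it executes exactly one script, whose code is $m$. In particular, the segment ends with $y=0$ and all clients at rest.
\end{lemma}
\begin{proof}
The flips in the segment alternate, starting with $\send$ and ending with $\recv$. Define the \emph{surplus} of a sequence of flips as the number of its $\recv$ minus the number of its $\send$. The total surplus is $0$ and that of the controller is $-1$. So the surpluses of the clients add up to $1$.

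Every non-empty prefix of a script has surplus at least $1$. Equality holds only for the single flip $\recv$ and for the whole script. Since the clients start at rest, exactly one of them flips $y$, and its flips are either a single $\recv$ or one whole script.

Between the first and the last $\send$ of the controller lie at least $m-1\geq 3$ flips $\recv$, all by this client. So the client executes a whole script, with a code $m'\geq m-1$. Its $m'$ flips $\recv$ precede all its own flips $\send$. Each of them thus follows a different $\send$ of the controller, which gives $m'\leq m$. As both codes are even, $m'=m$. \qed
\end{proof}

Conversely, if $y=0$ and a client at rest has a next script with code $m$, then this client and the controller can complete the session by taking turns.

\subsection{Simulation of Petri Nets}

A \emph{succinct net} has the places $\{0,1\}^k$, with $k$ given in unary, and two distinguished places $p_0$ and $p_f$. A transition is a pair $(U,V)$ of multisets with at most two places each. It consumes $U$ and produces $V$. A Boolean circuit decides which pairs are transitions. The net is \emph{covering} if, starting from one token on $p_0$, some firing sequence puts a token on $p_f$.

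\begin{theorem}[\cite{BMTZ}]\label{thm:bmtz}
Deciding whether a succinct net is covering is \EEXS-hard.
\end{theorem}

In~\cite{BMTZ}, this is shown for nets whose transitions move, fork, or join tokens and are described by finite transducers. On words of length $k$, these transducers translate into circuits of polynomial size.

We read a place $p$ as a binary number and give it the two codes $\mathit{put}(p):=4p+4$ and $\mathit{get}(p):=4p+6$. All these codes are distinct. The program has three threads.

\begin{description}
\item[Client.] Guess a place $p$. Execute the script $\mathit{put}(p)$ and then the script $\mathit{get}(p)$.
\item[Controller.] Execute $\cas(x,0,1)$ and the session $\mathit{put}(p_0)$. Then repeat the following any number of times. Guess $(U,V)$ and assert that it is a transition, execute a session $\mathit{get}(p)$ for each $p$ in $U$, and then a session $\mathit{put}(p)$ for each $p$ in $V$. Finally, execute the session $\mathit{get}(p_f)$, followed by
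\[
\send;\quad x\leftarrow 1;\quad \load y.
\]
\item[Reader.] Load $y$, then load $x$.
\end{description}

Places, the gates of the circuit, and the counters for sessions and scripts are kept in Boolean registers. The result is a two-bit program of polynomial size. Its only exposed store is $x\leftarrow 1$.

\begin{theorem}\label{thm:twobits}
Robustness is \EEXS-hard for parameterized two-bit programs whose only locked instruction is $\cas$.
\end{theorem}
\begin{proof}
We show that the net is covering iff the program is not robust. This suffices because \EEXS\ is closed under complement.

Suppose the program is not robust. By Lemma~\ref{lem:exposed}, the controller completes its final session in an SC computation. Initially, $y=0$ and all clients are at rest, and in such a state only the controller can flip $y$. By induction, Lemma~\ref{lem:session} applies to each session in turn. Between sessions, count one token on $p$ for each client that has executed the script $\mathit{put}(p)$ but not yet $\mathit{get}(p)$. A session $\mathit{put}(p)$ adds exactly one token to $p$. A session $\mathit{get}(p)$ removes exactly one, and is completed only if there is one. Hence the guessed transitions form a firing sequence that puts a token on $p_f$.

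Suppose the net is covering. With a new client for each session $\mathit{put}(p)$, the controller can follow a firing sequence, complete its final session, and execute $\send$. It then issues $x\leftarrow 1$, keeps this store in its buffer, and loads $y$. A new client executes its first $\recv$. A reader loads $y$ and $x$, and only then does the controller's store reach memory. The trace has the cycle
\[
(x\leftarrow 1)\rel{po}(\load y)\rel{cf}\recv\rel{src}(\load y)\rel{po}(\load x)\rel{cf}(x\leftarrow 1).
\]
So the program is not robust. \qed
\end{proof}

\subsection{A Matching Upper Bound}

For anonymous programs, the algorithm of~\cite{BDM} matches this bound. We extend its counter abstraction~\cite{GermanSistla} to threads that store their own identifier. The point is that only few identifiers can be in memory at a time.

\begin{theorem}\label{thm:upper}
For parameterized programs without identifier registers, robustness is in \EEXS, with or without locked instructions.
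\end{theorem}
\begin{proof}
Fix an attack $A$ and let $X'$ be the addresses of $\mathcal S_A$. Call a helper \emph{visible} if its identifier is in memory. At most $|X'|$ helpers are visible. For all others, every comparison with $\id$ fails, so their identity does not matter.

We represent an SC state by a control state and counters. The control state contains the data in memory and the local states of the attacker and of the visible helpers. For each address, it also says which of these threads, if any, has its identifier there. For each local state, a counter gives the number of invisible helpers in it. There are exponentially many control states and counters.

A step of a thread changes the control state, and updates the counters as follows. If the thread was an invisible helper, the counter of its old local state is decremented. If it is an invisible helper after the step, the counter of its new local state is incremented. If the step overwrites the last occurrence of another helper's identifier, that helper is added to its counter. Further transitions create helpers in their initial states.

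This is a Petri net of exponential size, and setting $\suc$ is a coverability query. Coverability is in \EXS~\cite{Rackoff}. \qed
\end{proof}

\section{Robustness without Locked Instructions}\label{sec:pspace}

Lemma~\ref{lem:session} depends on each flip being executed by one thread only. With plain loads and stores, a second anonymous thread can imitate the first without being noticed. To exploit this, we keep the attacker as a distinguished thread of $\mathcal S_A$, whereas~\cite{BDM} selects it by a locked instruction.

\begin{theorem}\label{thm:pspace}
For anonymous parameterized programs without locked instructions, robustness is \PSP-complete.
\end{theorem}
\begin{proof}
For hardness, one thread simulates a linear bounded automaton in its registers and, on acceptance, executes $x\leftarrow 1;\ \load y$. A second thread executes $y\leftarrow 1;\ x\leftarrow 1$. By Lemma~\ref{lem:exposed}, the program is robust if the automaton does not accept. Otherwise, running the second thread while the store of the first is buffered yields a cycle.

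For membership, fix an attack $A$, and let $X'$ and $D'$ be the addresses and data of $\mathcal S_A$. We define an \emph{abstract system}. It runs the attacker and at most $|X'|\cdot|D'|$ helpers under SC. It also maintains the set $W$ of all pairs $(z,d)$ such that a helper has stored $d$ to $z$. At any time, it may \emph{replay} a pair $(z,d)\in W$ by setting $z$ to $d$. We claim that $\mathcal S_A$ can set $\suc$ iff the abstract system can.

Consider a computation of $\mathcal S_A$. For every pair $(z,d)$ stored by helpers, keep the first helper that stores it. Delete all helpers that are not kept, and replace their stores by replays. The memory evolves as before, so we have a computation of the abstract system.

Conversely, we remove the replays from an abstract computation one by one, each at the price of an additional helper. Consider a replay of $(z,d)$. Some helper $t$ has stored $d$ to $z$ before. Add a copy $t'$ that repeats each step of $t$ immediately after $t$, up to but excluding this store. The loads of $t'$ return the same values as those of $t$, and its stores do not change the memory. At the time of the replay, $t'$ executes the store. No new replay is needed, and the claim follows.

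States of the abstract system have polynomial size. Hence its reachability problem is in \PSP. \qed
\end{proof}

By the space hierarchy theorem, this problem is not \EXS-hard. The locked instructions in the lower bound of~\cite{BDM} therefore cannot be avoided.

\section{Robustness with Identifiers}\label{sec:ids}

Identifiers can replace locked instructions. We use the fast path of Lamport's mutex~\cite{Lamport87}, and let a thread stop when it meets contention. With two new addresses $\name$ and $\door$, define
\begin{align*}
\mathsf{enter}:=\ &\name\leftarrow(0,\id);\ \mfence;\ \text{assert that $\door$ holds }0;\\
&\door\leftarrow 1;\ \mfence;\ \text{assert that $\name$ holds }(0,\id)\\
\mathsf{exit}:=\ &\door\leftarrow 0;\ \mfence.
\end{align*}
Each assertion stands for a load followed by a test. A \emph{block} is a straight-line sequence of loads, stores, and local instructions.

\begin{lemma}\label{lem:blocks}
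Let $\mathcal P$ be a parameterized program whose memory accesses all lie in blocks, and let $\ell$ be a control location outside the blocks. One can construct in polynomial time a program $\mathcal P'$ without locked instructions, with two more addresses and the same identifier registers, such that $\mathcal P'$ is not robust iff some instance of $\mathcal P$ reaches $\ell$ when blocks are executed atomically.
\end{lemma}
\begin{proof}
Surround each block by $\mathsf{enter}$ and $\mathsf{exit}$, and put a fence after each of its stores. Add a thread that only executes $\mathsf{enter}$. At $\ell$, add the option to execute $\door\leftarrow 1;\ \load\name$ and stop. This store is the only exposed one.

If $\mathcal P$ reaches $\ell$, so does $\mathcal P'$, by running the blocks one after the other. The thread at $\ell$ then buffers its store to $\door$ and loads $\name$. A new thread stores to $\name$ and loads $\door$. The two program order edges and the two conflicts form a cycle.

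Suppose $\mathcal P'$ is not robust. By Lemma~\ref{lem:exposed}, an SC computation reaches $\ell$, and we cut it where it first does so. In a successful execution of $\mathsf{enter}$, no store to $\name$ occurs between the first and the last instruction. So these executions do not overlap, and we number them in order of time. We show by induction on $j\geq 2$ that the $\mathsf{exit}$ belonging to entry $j-1$ resets $\door$ before entry $j$ loads it. Entry $j$ reads $0$ after entry $j-1$ has written $1$, so some reset lies in between. The resets belonging to entries before $j-1$ are too early, by the induction hypothesis. Those belonging to entries from $j$ on are too late. Only entry $j-1$ remains.

Hence the blocks do not overlap, and all but possibly the last are complete. An incomplete block does not belong to the thread at $\ell$ and can be dropped. So $\mathcal P$ reaches $\ell$ with atomic blocks. \qed
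\end{proof}

\begin{theorem}\label{thm:own}
For parameterized programs without identifier registers, robustness is \EEXS-complete. Hardness holds with four addresses and no locked instructions.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, take the clients and the controller from Section~\ref{sec:twobits}, and let the controller end at a location $\ell$ after its final session. Write each $\cas$ as a block of a load, an assertion, and a store. As shown in the proof of Theorem~\ref{thm:twobits}, $\ell$ is reachable iff the net is covering. Apply Lemma~\ref{lem:blocks}. \qed
\end{proof}

\begin{theorem}\label{thm:onereg}
For parameterized programs with one identifier register per thread, robustness is undecidable, even without locked instructions.
\end{theorem}
\begin{proof}
We simulate a two-counter machine~\cite{Minsky} with atomic blocks. Address $\mathit{pc}$ holds the state of the machine. Counter $c$ is the length of a list of threads that starts at address $\mathit{top}_c$, is linked through the identifier registers $s$, and ends with $0$. The block for a machine instruction asserts that $\mathit{pc}$ holds its source state, writes its target state, and does the following.
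\begin{itemize}
\item For an increment of $c$, a new thread copies the identifier in $\mathit{top}_c$ to $s$ and stores $(0,\id)$ to $\mathit{top}_c$. It then waits to execute one decrement of $c$.
\item For a decrement of $c$, a waiting thread asserts that $\mathit{top}_c$ holds $(0,\id)$ and stores $(0,s)$ there.
\item For a zero test of $c$, a new thread asserts that $\mathit{top}_c$ holds $(0,s)$. Its register $s$ still holds $0$.
\end{itemize}
Each block preserves the list representation and is executable by a suitable thread iff the machine instruction is enabled. A last thread asserts that $\mathit{pc}$ holds the halting state and moves to $\ell$. Lemma~\ref{lem:blocks} concludes the proof. \qed
\end{proof}

\section{Undecidability with a Single Attack}\label{sec:single}

The proof of Theorem~\ref{thm:onereg} relies on a lock, and the lock relies on threads that load after they store. We now remove this ability from all threads but one, and keep only the two addresses that any violation needs.

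\begin{theorem}\label{thm:single}
Robustness is undecidable for parameterized programs that satisfy all of the following.
\begin{enumerate}
\item There are two addresses, no fences, and no locked instructions.
\item Every thread is straight-line code with at most $18$ loads, two stores, and four identifier registers. Its assertions are equalities.
\item Exactly one store instruction of the program is followed by a load.
\end{enumerate}
\end{theorem}

The number of threads in the program text and the size of $D$ are not bounded. The idea is to separate building a structure from checking it. \emph{Nodes} write their identifier to $y$ and later to $x$, and never load. Their interleaving determines two partial functions $f$ and $g$ on the nodes. Other threads observe these functions and check that they commute. The checked nodes then form a grid on which a computation can be verified.

\subsection{Trellis Automata}

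A \emph{trellis automaton}~\cite{Trellis} consists of a finite alphabet $\Gamma$, a set $B\subseteq\Gamma$ of base letters, a letter $h\in\Gamma\setminus B$, and a partial function $\delta\colon\Gamma\times\Gamma\to\Gamma\setminus B$. We require that $\delta(a,b)$ is defined only if both or neither of $a$ and $b$ are in $B$. Words over $B$ are evaluated by
\[
\hat\delta(a):=a,\qquad
\hat\delta(a_0\ldots a_n):=\delta\bigl(\hat\delta(a_0\ldots a_{n-1}),\ \hat\delta(a_1\ldots a_n)\bigr),
\]
where the result is undefined if one of the arguments is. The automaton is \emph{non-empty} if $\hat\delta(w)=h$ for some $w\in B^+$. The following is well known, and we include the proof for our variant.

\begin{lemma}\label{lem:trellis}
Non-emptiness of trellis automata is undecidable.
\end{lemma}
\begin{proof}
Write the configurations of a deterministic Turing machine as two-way infinite words over a cell alphabet $C$, so that a step applies a local rule $\rho\colon C^3\to C$. Let the initial configuration be $\ldots\Box\Box c_0\Box\Box\ldots$, and let a symbol $h\in C\setminus\{\Box,c_0\}$ appear iff the machine halts.

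Put $B:=\{L,S,R\}$, $\bar L=\bar R:=\Box$, $\bar S:=c_0$, and $\Gamma:=B\uplus C\uplus C^2$. For $ab\in\{LL,LS,SR,RR\}$, let $\delta(a,b):=(\bar a,\bar b)$. For $a,b,c\in C$, let $\delta(a,b):=(a,b)$ and $\delta((a,b),(b,c)):=\rho(a,b,c)$. Then $\hat\delta$ is defined exactly on the factors of $\ldots LLSRR\ldots$. By induction, a factor of length $2t+1\geq 3$ evaluates to the content of its middle cell after $t$ steps. A factor of length $2t+2$ evaluates to the pair of its two middle cells after $t$ steps. So the automaton is non-empty iff the machine halts. \qed
\end{proof}

\subsection{The Program}

Fix a trellis automaton. The addresses are $x$ and $y$. For either address $u$, we denote the other by $\bar u$. The data domain is $\{0,1\}\uplus\Gamma$, and we write $\ok$ for $1$.

For a datum $a$ and an identifier register $p$, the macro $u?(a,p)$ loads $u$ and asserts that the datum is $a$. If this is the first occurrence of $p$ in the thread, it copies the identifier to $p$. Otherwise, it asserts that the identifier equals $p$. The macro $u?0$ loads $u$ and asserts that the datum is $0$. The central macro consists of four loads:
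\[
\Edge_u(\alpha,\beta)\ :=\ \bar u?\beta;\quad u?\alpha;\quad u?0;\quad \bar u?\beta.
\]
It sees $\alpha$ disappear from $u$, and sees $\beta$ at the other address before and after. Figure~\ref{fig:program} lists the threads. They satisfy the conditions of Theorem~\ref{thm:single}, and the only exposed store is that of $\mathsf{Attacker}$.

\begin{figure}[t]
\[
\begin{array}{l@{\quad}l}
\mathsf{Node}_a: & y\leftarrow(a,\id);\ \ x\leftarrow(a,\id)\\[1.5mm]
\mathsf{Clear}_u: & u\leftarrow 0\\[1.5mm]
\mathsf{Base}_a: & y?(a,p);\ \ x\leftarrow(\ok,p)\\[1.5mm]
\mathsf{Step}_{a,b,c}: & \Edge_y((e,p),(b,r));\ \ \Edge_x((b,r),(c,s));\\
 & \Edge_x((e,p),(a,l));\ \ \Edge_y((a,l),(c,s));\\
 & x?(\ok,l);\ \ x?(\ok,r);\ \ x\leftarrow(\ok,p)\\[1.5mm]
\mathsf{Attacker}: & y?(h,p);\ \ x?(\ok,p);\ \ x\leftarrow 0;\ \ \load y
\end{array}
\]
\caption{The program for a trellis automaton. There is a thread $\mathsf{Node}_a$ for each $a\in\Gamma$, $\mathsf{Clear}_u$ for each address $u$, and $\mathsf{Base}_a$ for each $a\in B$. There is a thread $\mathsf{Step}_{a,b,c}$ for all $a,b,c\in\Gamma$ such that $e:=\delta(a,b)$ is defined.}
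\label{fig:program}
\end{figure}

\subsection{Soundness and Completeness}

Fix an SC computation of an instance. A \emph{node} is a copy of some $\mathsf{Node}_a$. We refer to it by its identifier $p$, put $\type(p):=a$, and call $(a,p)$ its \emph{signature}. Only nodes store data from $\Gamma$. Hence \emph{each signature is written at most once to each address}.

We define $f(p):=q$ if $y$ holds the signature of $q$ at the moment when the signature of $p$ is overwritten in $x$. Likewise, $g(p):=q$ if $x$ holds the signature of $q$ at the moment when that of $p$ is overwritten in $y$. These moments are unique if they exist, so $f$ and $g$ are partial functions.

\begin{lemma}\label{lem:edge}
Let $a,b\in\Gamma$. If a thread passes $\Edge_x((a,p),(b,q))$, then $p$ and $q$ are nodes of types $a$ and $b$, and $f(p)=q$. The same holds for $\Edge_y$ and $g$.
\end{lemma}
\begin{proof}
The first and the last load both find $(b,q)$ in $y$. Since this value is written to $y$ only once, $y$ holds it throughout. The signature of $p$ is overwritten in $x$ between the second and the third load. The other case is symmetric. \qed
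\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If an SC computation brings $\mathsf{Attacker}$ to its store, then the automaton is non-empty.
\end{lemma}
\begin{proof}
Call $p$ \emph{certified} if $(\ok,p)$ is stored in the computation. Only nodes are certified: those with a type in $B$ by $\mathsf{Base}$, and the others by $\mathsf{Step}$. By induction on the time of the first certification, we assign to each certified node $p$ a word $w(p)\in B^+$ with the following properties.
\begin{enumerate}
\item[(i)] $\hat\delta(w(p))=\type(p)$, and $w(p)=\type(p)$ if $\type(p)\in B$.
\item[(ii)] If $\type(p)\notin B$, then $f(p)$ and $g(p)$ are certified before $p$. The word $w(f(p))$ is $w(p)$ without its last letter, and $w(g(p))$ is $w(p)$ without its first letter.
\end{enumerate}
For $\type(p)\in B$, take $w(p):=\type(p)$. Otherwise, $p$ is first certified by a copy of some $\mathsf{Step}_{a,b,c}$. By Lemma~\ref{lem:edge}, the registers of this copy satisfy
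\[
f(p)=l,\qquad g(p)=r,\qquad g(l)=s=f(r).
\]
The types of $l$, $r$, and $p$ are $a$, $b$, and $\delta(a,b)$. The last two loads show that $l$ and $r$ have been certified earlier.

If $a,b\in B$, take $w(p):=ab$. Otherwise, neither $a$ nor $b$ is in $B$. By~(ii) for $l$ and for $r$, there are letters $a',b'\in B$ with $w(l)=a'\cdot w(s)$ and $w(r)=w(s)\cdot b'$. Take $w(p):=a'\cdot w(s)\cdot b'$. In both cases (ii) holds, and
\[
\hat\delta(w(p))=\delta\bigl(\hat\delta(w(l)),\hat\delta(w(r))\bigr)=\delta(a,b)=\type(p).
\]
The attacker reaches its store only after seeing a certified node $p$ of type $h$. Then $\hat\delta(w(p))=h$. \qed
\end{proof}

For the converse, we have to arrange the grid in one interleaving, although each node stores only twice.

\begin{lemma}[Completeness]\label{lem:complete}
If the automaton is non-empty, then the program is not robust.
\end{lemma}
\begin{proof}
Let $\hat\delta(a_0\ldots a_n)=h$. Since $h\notin B$, we have $n\geq 1$. For $0\leq i\leq j\leq n$, we use a node $[i,j]$ of type $\hat\delta(a_i\ldots a_j)$. For $0\leq i<n$, we add a node $[i+1,i]$ of arbitrary type, which stands for an empty factor. Node $[i,j]$ has \emph{length} $j-i+1$ and \emph{column} $i+j$. We assign a copy of $\mathsf{Base}_{a_i}$ to each node $[i,i]$. To each node $p=[i,j]$ with $i<j$, we assign the copy of $\mathsf{Step}$ that fits the types of
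\[
l=[i,j-1],\qquad r=[i+1,j],\qquad s=[i+1,j-1].
\]

\emph{Building the grid.}
We proceed under SC in phases $k=2n,2n-1,\ldots,-1$. In phase $k$, the nodes of column $k$ store to $y$ and those of column $k+1$ store to $x$. They do so in order of decreasing length. The lengths within a phase are distinct, because they have different parity in the two columns. A node of column $k$ stores to $y$ in phase $k$ and to $x$ in the next phase $k-1$, as its code requires. After each store of a node to an address $u$, a new copy of $\mathsf{Clear}_{\bar u}$ runs. For $n=2$, for example, the nodes store as follows in two of the phases:
\[
\begin{array}{l@{\qquad}llll}
\text{phase 2:} & y\leftarrow[0,2],\ & x\leftarrow[1,2],\ & y\leftarrow[1,1],\ & x\leftarrow[2,1]\\
\text{phase 1:} & x\leftarrow[0,2],\ & y\leftarrow[0,1],\ & x\leftarrow[1,1],\ & y\leftarrow[1,0].
\end{array}
\]

Suppose one node stores $\alpha$ to $u$, and the next node stores $\beta$ to $\bar u$. Then any number of threads can pass $\Edge_u(\alpha,\beta)$. They execute the first two loads right after the store of $\beta$, and the last two right after the subsequent $\mathsf{Clear}_u$. They finish before the following node stores.

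Now consider $p=[i,j]$ with $i<j$, in column $k$. The nodes $l$ and $r$ are shorter than $p$ by one, and lie in columns $k-1$ and $k+1$. Node $s$ is shorter by two and lies in column $k$. So in phase $k$, the nodes $p,r,s$ store consecutively to $y,x,y$. In phase $k-1$, the nodes $p,l,s$ store consecutively to $x,y,x$. This lets the $\mathsf{Step}$ thread of $p$ pass its four $\Edge$ macros in order. The $\mathsf{Base}$ thread of $[i,i]$ executes its load right after this node has stored to $y$. One copy of $\mathsf{Attacker}$ does the same for $[0,n]$.

\emph{Certifying the nodes.}
After the last phase, the assigned threads certify the nodes $[i,j]$ with $i\leq j$ in order of increasing length, and for equal length in order of increasing $i$. Right after $(\ok,q)$ has been stored, every thread that waits for this value loads it. For each $p$ of length at least two, the order puts $l$ before $r$ and both before $p$. So the $\mathsf{Step}$ thread of $p$ is ready in time. The last node to be certified is $[0,n]$, which brings the attacker to its store.

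\emph{The violation.}
The attacker issues $x\leftarrow 0$, keeps it in its buffer, and loads $y$. A new node $q$ of some type $a$ writes both its stores to memory, and then the attacker's store follows. The trace has the cycle
\[
(x\leftarrow 0)\rel{po}(\load y)\rel{cf}(y\leftarrow(a,q))\rel{po}(x\leftarrow(a,q))\rel{st}(x\leftarrow 0).
\]
Hence this instance is not robust. \qed
\end{proof}

By Lemmas~\ref{lem:exposed}, \ref{lem:sound}, and~\ref{lem:complete}, the program is robust iff the automaton is empty. Together with Lemma~\ref{lem:trellis}, this proves Theorem~\ref{thm:single}.

The two stores of a node are what connects distant parts of the computation. We do not know whether the problem is decidable when every thread stores at most once.

\section{Cutoffs and Fence Insertion}\label{sec:consequences}

In practice, robustness is checked on instances with a few threads. Our results say how many threads may be needed. The \emph{cutoff} of a non-robust program is the least number of threads in a non-robust instance.

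\begin{corollary}
Consider non-robust parameterized programs of size $n$.
\begin{enumerate}
\item For anonymous programs without locked instructions, the cutoff is at most $2^{n^{O(1)}}$.
\item There is $\varepsilon>0$ such that, for infinitely many $n$, some two-bit program with $\cas$ has a cutoff above $2^{2^{2^{n^{\varepsilon}}}}$.
\item For the programs of Theorem~\ref{thm:single}, no computable function of $n$ bounds the cutoff.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) A shortest abstract computation in the proof of Theorem~\ref{thm:pspace} has length $2^{n^{O(1)}}$, and each replay costs one helper.

(2) By the space hierarchy theorem, some language is decidable in space $2^{2^m}$ but not in space $2^{2^{m-1}}$, where $m$ is the input length. Theorem~\ref{thm:twobits} reduces it to non-robustness of two-bit programs of size $n\leq m^c$, for a constant $c$ and all large $m$. Put $\varepsilon:=1/(2c)$. With the counters from the proof of Theorem~\ref{thm:upper}, a violation with at most $N$ threads can be found in non-deterministic space $2^{n^{O(1)}}\cdot\log N$. If the stated bound on the cutoff held for all large $n$, Savitch's theorem would decide the language in space $2^{O(2^{\sqrt m})}$, a contradiction.

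(3) Each instance has finitely many values, so its robustness is decidable~\cite{BMM}. A computable bound would make the parameterized problem decidable. \qed
\end{proof}

The \emph{fence computation problem} of~\cite{BDM} assigns a positive cost to each control location. It asks for a cheapest set of locations at which inserted fences make the program robust. As observed there, a program is robust iff the empty set is optimal, and an optimal set can be found by checking all sets in turn. Each class in Table~\ref{tab:results} is closed under inserting fences, so all bounds in the table carry over to fence computation. For the programs of Theorem~\ref{thm:single}, one fence after the exposed store always suffices, by Lemma~\ref{lem:exposed}. No algorithm can tell whether that fence is needed.

\end{document}
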